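\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{The least number of halts in optimal production by several types of agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $n$ agents, $k_i$ of which work at speed $v_i$ $(1\le i\le m)$, must make $n$ identical objects in the least possible time, and that production halts whenever objects change hands. Fix $m\ge2$, let the $k_i$ have no common factor, and let $\rho(x)\sim 2\ln x/\ln\ln x$ solve $(\rho/4)^{\rho/2}=x$. For uniform schemes, which are optimal whatever the speeds, we prove that the least number of halts has order $n/\min k_i+\rho(n)$, and is $\rho(n)+O(\rho(n)^{0.525})$ when the proportions $k_i/n$ are bounded away from zero. For such proportions and any fixed speeds, the least number over all optimal schemes has order $\rho(c)$ as $c\to\infty$, where $c$ is an explicit divisor of $n$. It is asymptotic to $\rho(c)$ if the speeds are rational or algebraically independent. For two types of agent, in any coprime numbers $r_1>r_2$, the minimum is $r_1/r_2+\rho(r_2)+O(\rho(r_2)^{0.525})$.
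\end{abstract}

\section{Introduction and context of the problem}

In [1] Higgins studied the manufacture of $n$ identical objects by $n$ agents of $m$ types, there being $k_i$ agents of type $i$. The types work at different speeds, so to finish as early as possible one must stop production from time to time and redistribute the unfinished objects. His cyclic scheme does this with $n-1$ halts. His main theorem [1, Theorem 3.4] concerns two types of agent, in coprime numbers $r_1>r_2$. It gives an optimal scheme, the \emph{Euclidean scheme}, whose number of halts is the sum of the partial quotients of $r_1/r_2$. That sum can exceed $n/2$. The least possible number of halts is not determined in [1], and the paper ends by asking whether its approach can be made to work for $m\ge3$.

Here we treat any number of types, and prove lower bounds as well as upper bounds. Put $q=n/\min_i k_i$, and for $x\ge1$ define $\rho=\rho(x)\ge4$ by
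\[
(\rho/4)^{\rho/2}=x,\qquad\mbox{so that}\qquad \rho(x)\sim\frac{2\ln x}{\ln\ln x}.
\]
Consider first the \emph{uniform} schemes of [1], in which every object spends the fraction $k_i/n$ of the time with type $i$. Let $m$ be fixed and let the $k_i$ have no common factor. We show that the least number of halts always has order $q+\rho(n)$ (Theorem 4.4.1), and that for $q\le\sqrt{\ln n}$ it equals
\[
\rho(n)+O(\rho(n)^{0.525})
\]
(Theorem 4.1.1). In this range, therefore, additional types of agent affect only the error term.

For $m\ge3$ an optimal scheme need not be uniform, and may save halts by exploiting the particular speeds. The role of $n$ is then taken by a divisor $c$ of $n$ that we call the period. For any fixed speeds, as $c\to\infty$ with $q\le\sqrt{\ln c}$, the least number of halts over all optimal schemes has order $\rho(c)$. For rational speeds, and for algebraically independent ones, it is asymptotic to $\rho(c)$ (Theorem 4.2.2). When $m=2$ no restriction on $q$ is needed: for all coprime $r_1>r_2$ the minimum is $r_1/r_2+\rho(r_2)+O(\rho(r_2)^{0.525})$ (Theorem 4.3.1).

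There is a precedent for improving on Euclid's algorithm in Kenyon's work [2] on tiling a rectangle with few squares. Closest to our method, however, is work on the least order of a nonsingular binary matrix $A$ for which $A^{-1}\mathbf 1$ is non-negative and has a given denominator $x$. This question was studied by Alon, Kleitman, Pomerance, Saks and Seymour [3] and by Alon and V\~u [4], and our lower bounds start from the same tools, Cramer's rule and Hadamard's inequality. The recent preprint [5] shows that the answer is $\rho(x)+O(\rho(x)^{0.525})$. Three devices that we use appear there: a quadratic residue matrix perturbed by a cyclic shift, the splitting of a short vector into binary digits (attributed in [5] to Shitov), and the choice of a prime by means of [6]. Those results constrain only the rows of the matrix. In a production scheme each column must also contain exactly $k_i$ entries of type $i$, for all $i$ at once, and most of our construction is devoted to this requirement. We use no theorem of [2]--[5].

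Section 2 sets up the problem and gives a simple halving procedure. The main construction is in Section 3. In Section 4 we apply it and prove the lower bounds.

\section{The general problem}

\subsection{Timetables and halting numbers}

Let $m\ge2$, let $k=(k_1,\dots,k_m)$ be a list of positive integers with sum $n$, and let $v=(v_1,\dots,v_m)$ be a list of distinct positive speeds. The mean speed is $\bar v=k\cdot v/n$. Note that $m\le q$. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the sum of the absolute values of the entries of a vector, and call a vector \emph{binary} if its entries are $0$ or $1$. Implied constants are absolute unless we say otherwise.

\medskip

\textbf{Definition 2.1.1 } A \emph{timetable} of length $T$ consists of $s$ intervals of positive lengths $x_1,\dots,x_s$ with sum $T$, in each of which exactly $k_i$ of the objects are assigned to type $i$, for every $i$. It has $s-1$ halts. Its \emph{record} is the $n\times m$ matrix $\tau$ whose entry $\tau_{o,i}$ is the total time that object $o$ spends with type $i$. The timetable is \emph{optimal} if $\sum_i\tau_{o,i}v_i=T\bar v$ for all $o$, and \emph{uniform} if $\tau_{o,i}=Tk_i/n$ for all $o$ and $i$.

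\medskip

Rescaled to length $1/\bar v$, these are the optimal and the uniform schemes of [1]. We write $h_{\min}$ and $h_u$ for the least number of halts in an optimal and in a uniform timetable respectively. Uniform timetables are optimal, and the cyclic scheme is uniform, so $h_{\min}\le h_u\le n-1$. When $m=2$ every optimal timetable is uniform [1, Proposition 2.1.5]. In a uniform timetable every object must meet the rarest type, whence
\begin{equation}\label{q}
h_u\ge q-1.
\end{equation}

\textbf{Example 2.1.2 } For $k=(5,4)$ the Euclidean scheme halts five times, but four halts are enough. In the following table a $1$ marks work by a type 2 agent. Each object has $4$ units of such work, and each interval has $4$ objects with type 2.

\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
Length of interval & 3&1&1&2&2\\
\hline
2 objects &1&1&0&0&0\\
2 objects &1&0&1&0&0\\
1 object &0&1&1&1&0\\
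1 object &0&1&1&0&1\\
3 objects &0&0&0&1&1\\
\hline
\end{tabular}
\end{center}

\textbf{Remark 2.1.3 } Suppose that the columns of a matrix $A$ all have the same non-zero sum, and that $x$ is a positive vector. If $Ay=0$ with $y\ne0$ then $\sum y_j=0$. We may then move $x$ in the direction $y$ until a coordinate vanishes, without changing $Ax$ or $\sum x_j$. Hence in an optimal timetable with the fewest intervals, the $n\times s$ matrix giving the speed at which each object is worked in each interval has independent columns. For $m=2$ the same is true of the binary matrix that marks work by type 2.

\medskip

Put $\Phi(y)=\frac y2\ln\frac y4$, so that $\Phi(\rho(x))=\ln x$. We shall use that $\Phi\le0$ on $(0,4]$, that $\Phi'\ge\frac12$ on $[4,\infty)$, and that
\begin{equation}\label{phi}
\Phi(y')-\Phi(y)\ge\tfrac12(y'-y)\ln(y'/4)\qquad(0<y\le y').
\end{equation}

\subsection{Timetables by repeated halving}

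For a positive integer $N$, an \emph{$N$-table} is an $n\times m$ integer matrix whose rows sum to $N$ and whose $i$th column sums to $Nk_i$. We use Baranyai's rounding lemma [7]: if a real matrix has integer row and column sums, then each entry can be replaced by its floor or its ceiling so as to preserve all these sums.

\medskip

\textbf{Lemma 2.2.1 } Let $Q$ be a positive integer and $N\ge4Q$. An $N$-table $u$ whose entries are all at least $N/Q-2$ is the record of a timetable with $O(Q\ln N)$ intervals.

\begin{proof}
Any non-negative $N$-table $u$ is the record of $N$ intervals of unit length. Indeed, rounding $u/N$ gives a binary $1$-table that is entrywise at most $u$; we subtract it and repeat. This settles the case $N\le12Q+1$.

Otherwise choose $r\in\{4Q,4Q+1\}$ with the parity of $N$, and put $N'=(N-r)/2\ge4Q$. Round $uN'/N$ to an $N'$-table $u'$. Since $u_{o,i}\ge N/Q-2\ge N/(2Q)$, we have
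\[
u'_{o,i}>\frac{N'}Q-\frac{2N'}N-1\ge\frac{N'}Q-2,\qquad
u_{o,i}-2u'_{o,i}>\frac{ru_{o,i}}N-2\ge0.
\]
Realise the $r$-table $u-2u'$ by $r$ unit intervals. Realise $u'$ by induction, and double the lengths of its intervals. Since $N'\le N/2$, the total number of intervals is at most $(4Q+1)\log_2N+12Q+1$.
\end{proof}

Taking $u_{o,i}=k_i$ and $Q=\lceil q\rceil$ already gives $h_u=O(q\ln n)$. In what follows we apply the lemma only when $N$ is at most a fixed power of $\ln n$.

\section{The quadratic residue scheme}

The scheme will consist of about $\rho$ short intervals, whose lengths come from a lattice, together with a few timetables supplied by Lemma 2.2.1. We first give every object the right amount of time with each type, allowing the numbers of agents in use to be wrong. The lattice then lets us correct those numbers by small alterations, each made to a different object.

\subsection{A lattice with a binary basis}

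\textbf{Lemma 3.1.1 } For every prime $P\ge41$ there is a lattice $\Lambda\subseteq\mathbb Z^P$, with a basis of $P$ binary vectors, such that:

(a) $\mathbb Z^P/\Lambda\cong\mathbb Z/M_1\oplus\mathbb Z/M_2$ for positive integers $M_1,M_2$ satisfying
\[
M:=M_1M_2\ge\Big(\frac{\sqrt P-3}{2}\Big)^{P-1};
\]

(b) every $y\in\Lambda$ is a sum of at most $4P\|y\|$ basis vectors and their negatives.

\begin{proof}
Identify $\mathbb Z^P$ with $\mathbb Z[X]/(X^P-1)$. Let $J=\sum_{j=0}^{P-1}X^j$, let $\eta$ be the sum of $X^j$ over the non-zero squares $j$ modulo $P$, and put $f=\eta-X$. As $1$ is a square, $f$ is binary. Let $\Lambda$ be the ideal $(f,J)$. It is spanned by the binary vectors $J,f,Xf,\dots,X^{P-2}f$.

(a) Let $\zeta$ be any primitive $P$th root of unity. Gauss's formula gives $(2\eta(\zeta)+1)^2=P^*$, where $P^*=\pm P\equiv1\pmod4$. Hence $|f(\zeta)|\ge(\sqrt P-3)/2\ge1$. The ring $\mathbb Z^P/\Lambda=\mathbb Z[\zeta]/(f(\zeta))$ has order $\prod_\zeta|f(\zeta)|$, which gives the bound on $M$ and shows that our spanning set is a basis. In this ring $X=\eta$, so $X^2+X=(P^*-1)/4$. Its additive group is therefore generated by $1$ and $X$, and so is a direct sum of two cyclic groups.

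(b) Write $y=gf+g_*J$, where $g=\sum_{j=0}^{P-1}g_jX^j$ and $g_{P-1}=0$. Then $|g(\zeta)|\le|y(\zeta)|\le\|y\|$ for each primitive root $\zeta$. By Fourier inversion,
\[
|g_j|=|g_j-g_{P-1}|=\Big|\frac1P\sum_{\zeta\ne1}g(\zeta)(\zeta^{-j}-\zeta)\Big|\le2\|y\|.
\]
Comparing any one coefficient gives $|g_*|\le\|y\|+\|g\|$, so $\|g\|+|g_*|\le4P\|y\|$.
\end{proof}

\subsection{Breaking a relation into moves}

\textbf{Definition 3.2.1 } Given $x\in\mathbb Z^P$ and $a\in\mathbb Z^d$, the \emph{value} of $(y,z)\in\mathbb Z^P\times\mathbb Z^d$ is $y\cdot x+z\cdot a$. The pair is a \emph{move} if its value is zero, $y$ or $-y$ is binary, and $\|z\|\le3P^2$.

\medskip

The negative of a move is a move. We write $e_l$ for the $l$th unit vector of $\mathbb Z^d$.

\medskip

\textbf{Proposition 3.2.2 } Let $P$ and $M$ be as in Lemma 3.1.1, and let $a_1,\dots,a_p$ be integers in $[0,M)$. There exist $x\in\mathbb Z^P$ and a longer list of integers $a=(a_1,\dots,a_d)$, with $d=O(p\ln P)$, having the following property. If $\delta\in\mathbb Z^d$ is supported on the first $p$ coordinates and $\delta\cdot a=0$, then $(0,\delta)$ is a sum of at most $P^6\|\delta\|$ moves.

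\begin{proof}
Let the $j$th unit vector of $\mathbb Z^P$ have image $(\alpha_j,\beta_j)$ in $\mathbb Z/M_1\oplus\mathbb Z/M_2$, where $0\le\alpha_j<M_1$ and $0\le\beta_j<M_2$. Put $x=\alpha+M_1\beta$, and append $M_1$ and $M$ to the list $a$. Let $W$ be the group of pairs $(y,z)$ with $z$ supported on these two new coordinates, and write its members as $w=(y,z_1,z_2)$. Define
\[
\phi(w)=(\phi_1(w),\phi_2(w))=(y\cdot\alpha+z_1M_1,\ y\cdot\beta+z_2M_2).
\]
The value of $w$ is $\phi_1(w)+M_1\phi_2(w)$. The map $w\mapsto y$ is an isomorphism from $\ker\phi$ onto $\Lambda$. The binary basis vectors of $\Lambda$ lift to moves, since their lifts have $|z_1|,|z_2|\le P$. So by Lemma 3.1.1(b),
\begin{equation}\label{ker}
\mbox{each $w\in\ker\phi$ is a sum of at most $4P\|w\|$ moves.}
\end{equation}

Every coset of $\Lambda$ meets the half-open parallelepiped spanned by the binary basis, and so contains a vector with entries in $[0,P)$. Hence any integer pair $(\xi_1,\xi_2)$ with $|\xi_1|\le M_1$ and $|\xi_2|\le M_2$ is $\phi(w)$ for some $w$ with
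\[
0\le y_j<P,\qquad |z_1|,|z_2|\le P^2,\qquad\mbox{and so}\qquad\|w\|\le3P^2.
\]
Choose such vectors $w_l$ of value $a_l$ $(1\le l\le p)$, and one more, $w_0$, with $\phi(w_0)=(M_1,-1)$. The value of $w_0$ is zero, and we set $e_0=0$.

For $0\le l\le p$ write the $y$-part of $w_l$ as $\sum_b2^by_{l,b}$, where the $y_{l,b}$ are binary and $2^b<P$. Append each number $y_{l,b}\cdot x$ to the list $a$, and call the corresponding unit vector $e_{l,b}$. This completes the list, and $d=O(p\ln P)$. Each $(y_{l,b},-e_{l,b})$ is a move. So is
\[
w_l-(0,e_l)-\sum_b2^b(y_{l,b},-e_{l,b}),
\]
as it has value zero, $y$-part zero, and norm at most $2P^2+1+2P$. Therefore
\begin{equation}\label{digits}
w_l-(0,e_l)\mbox{ is a sum of at most $2P$ moves}\qquad(0\le l\le p).
\end{equation}

Now let $\delta$ be as stated and put $w=\sum_{l=1}^p\delta_lw_l$. Then $\|w\|\le3P^2\|\delta\|$. The value of $w$ is zero, so $\phi(w)=\theta(M_1,-1)$ for an integer $\theta$, and $|\theta|=|\phi_1(w)|/M_1\le\|w\|$. We have
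\[
(0,\delta)=-\sum_{l=1}^p\delta_l\big(w_l-(0,e_l)\big)+\theta w_0+(w-\theta w_0),
\]
and the last term lies in $\ker\phi$. By (\ref{ker}) and (\ref{digits}), the number of moves required is at most
\[
\big(2P+6P^3+12P^3(1+3P^2)\big)\|\delta\|\le P^6\|\delta\|.\qedhere
\]
\end{proof}

\subsection{Construction of the scheme}

We shall use the theorem of Baker, Harman and Pintz [6] that $[y-y^{0.525},y]$ contains a prime for all sufficiently large $y$.

\medskip

\textbf{Theorem 3.3.1 } There is an absolute constant $c_0$ with the following property. Let $c$ be an integer with $c_0\le c\le n$ and $q\le\ln c$, and let $\kappa$ be a $c$-table with $|\kappa_{o,i}-ck_i/n|\le\ln c$ for all $o$ and $i$. Then $\kappa$ is the record of a timetable with at most
\[
\rho+O(\rho^{0.525}+mq\ln^2\rho)
\]
intervals, where $\rho=\rho(c)$.

\begin{proof}
Throughout, $c$ is taken sufficiently large. Put $Y=\lceil\ln c\rceil$ and $L=Y^{10}$, so that $m\le q\le Y$. Choose a prime $P$ with
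\[
\rho+\sqrt\rho\le P\le\rho+O(\rho^{0.525}).
\]
Then $P<Y$. By Lemma 3.1.1(a) and (\ref{phi}),
\[
\ln M\ge\Phi(P)-O(\sqrt P)\ge\ln c+\tfrac12\sqrt\rho\,\ln(\rho/4)-O(\sqrt\rho),
\]
so $M>Lc$. The entries of $\kappa$ are at least $c/Y-Y>0$, and hence at most $c$. We may therefore apply Proposition 3.2.2 to the $2m+2$ integers
\[
a_i=\kappa_{1,i}\ \ (1\le i\le m),\qquad a_{m+1}=1,\qquad a_{m+1+l}=La_l\ \ (1\le l\le m+1).
\]
This gives $x$ and $a$, with $d=O(m\ln P)$; in particular $d\le Y^2$. Adjoin to $x$ the coordinate $x_{P+1}=-(x_1+\cdots+x_P)$, so that $\mathbf 1\cdot x=0$, and give all moves the entry $0$ in this coordinate.

\medskip

\emph{Step 1: a solution with signs.} Put $\nu=e_1+\cdots+e_m$. We find binary vectors $y_{o,i}\in\mathbb Z^{P+1}$ and vectors $z_{o,i}\in\mathbb Z^d$, with $\|z_{o,i}\|\le2L$, such that
\begin{align}
y_{o,i}\cdot x+z_{o,i}\cdot a&=\kappa_{o,i},\label{val}\\
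\textstyle\sum_i(y_{o,i},z_{o,i})&=(\mathbf 1,\nu),\label{row}\\
\textstyle\sum_o(y_{o,i},z_{o,i})&=k_i(\mathbf 1,\nu).\label{col}
\end{align}

Give each object a \emph{home} type, with $k_i$ objects having home $i$. To begin with, let $y_{o,i}$ be $\mathbf 1$ if $i$ is the home of $o$ and $0$ otherwise, and let
\[
z_{o,i}=e_i+(\kappa_{o,i}-\kappa_{1,i})e_{m+1}.
\]
Then (\ref{val}) and (\ref{row}) hold, while the left side of (\ref{col}) falls short by $(0,\delta_i)$, where $\delta_i=k_i\nu-\sum_oz_{o,i}$. The vector $\delta_i$ is supported on the first $m+1$ coordinates, and
\[
\delta_i\cdot a=k_ic-ck_i=0,\qquad\|\delta_i\|\le nm+n(1+2Y)\le4nY.
\]

For the rest of this step we also count as moves the pairs $\pm(0,Le_l-e_{m+1+l})$, $1\le l\le m+1$, which have value zero. Divide each coordinate of $\delta_i$ by $L$, rounding the quotient towards zero. This shows that subtracting at most $4nY/L$ of the new moves from $(0,\delta_i)$ leaves a vector of norm at most
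\[
4nY/L+(m+1)L\le5nY/L.
\]
(The last inequality holds because $n\ge c$.) Proposition 3.2.2 applies to this vector, so $(0,\delta_i)$ is a sum of at most $9nY^7/L$ moves. Over all $i<m$ we use at most $9nY^8/L\le n/Y\le\min_ik_i$ moves, each with $\|z\|\le L+1$.

We can thus allot a different object to every term of these sums, in such a way that a term $(y,z)$ in the sum for $\delta_i$ receives an object $o$ of home $m$ if $y$ is binary, and of home $i$ otherwise. Add $(y,z)$ to $(y_{o,i},z_{o,i})$ and subtract it from $(y_{o,m},z_{o,m})$. By the choice of home, both $y$-vectors remain binary. Equations (\ref{val}) and (\ref{row}) are preserved, and all $z$-vectors have norm at most $(1+2Y)+(L+1)\le2L$. Once all terms have been used, (\ref{col}) holds for $i<m$. It follows for $i=m$ from (\ref{row}).

\medskip

\emph{Step 2: making all times positive.} Put
\[
K=Y^{12},\qquad U=\lfloor c/Y^{16}\rfloor,\qquad Q=\lceil2q\rceil.
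\]
Let $\bar x_j$ and $\bar a_l$ be the residues of $x_j$ and $a_l$ modulo $U$ that lie in $[1,U]$. Round the $n\times m$ matrix with entries $Kk_i/n$ to a $K$-table $u$. We run the following timetables in succession.

(i) For each $j\le P+1$, one interval of length $\bar x_j$, in which $o$ is assigned to type $i$ when $(y_{o,i})_j=1$. This is a valid assignment by (\ref{row}) and (\ref{col}).

(ii) For each $l\le d$, a timetable with record $\big(u_{o,i}+(z_{o,i})_l\big)$, stretched by the factor $\bar a_l$. This matrix is a $(K+\nu_l)$-table by (\ref{row}) and (\ref{col}).

(iii) For each $l\le d$, a timetable with record $u$, stretched by the factor $2U-\bar a_l$.

The tables in (ii) and (iii) have entries at least $K/q-1-2L\ge(K+1)/Q$, so Lemma 2.2.1 realises each with $O(q\ln Y)$ intervals. The combined record $\tau$ and length $T$ satisfy
\[
\tau_{o,i}=y_{o,i}\cdot\bar x+z_{o,i}\cdot\bar a+2Ud\,u_{o,i}\equiv\kappa_{o,i}\pmod U,
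\]
by (\ref{val}), and
\[
T\le(P+1+m+2Kd)U\le3c/Y^2.
\]

\emph{Step 3: completion.} It follows that $(\kappa-\tau)/U$ is an $N$-table, where $N=(c-T)/U$ and $4Q\le N\le2Y^{16}$. Its entries are at least
\[
\frac{c/q-Y-T}{U}\ge\frac{c}{2qU}\ge\frac NQ.
\]
Realise it by Lemma 2.2.1, stretch by the factor $U$, and append the result. The whole timetable has record $\kappa$, and it has $P+1+O(dq\ln Y)$ intervals. Since $d=O(m\ln\rho)$ and $\ln Y=O(\ln\rho)$, the theorem follows.
\end{proof}

\section{Minimal halting numbers}

\subsection{Uniform schemes}

\textbf{Theorem 4.1.1 } Write $\rho=\rho(n)$.

(a) If $q\le\ln n$, then $h_u\le\rho+O(\rho^{0.525}+mq\ln^2\rho)$.

(b) If $\gcd(k_1,\dots,k_m)=1$, then $h_u\ge\rho-O(m)$.

In particular, if the $k_i$ have no common factor and $q\le\sqrt{\ln n}$, then $h_u=\rho+O(\rho^{0.525})$, with a constant depending only on $m$.

\begin{proof}
(a) Apply Theorem 3.3.1 with $c=n$ and $\kappa_{o,i}=k_i$. For $n<c_0$ use the cyclic scheme.

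(b) Take a uniform timetable of length $n$ with interval lengths $x_1,\dots,x_s$. Let $F_{o,i}$ be the set of intervals in which $o$ is assigned to type $i$. The system
\[
\sum_{j\in F_{o,i}}\xi_j+\sigma_i=0\qquad(1\le o\le n,\ 1\le i\le m)
\]
in $s+m$ unknowns has binary coefficients, and has the solution $(\xi,\sigma)=(x,-k)$. Summing over $o$ gives $k_i\sum_j\xi_j+n\sigma_i=0$, so $\sigma$ is proportional to $k$ in every solution.

Let $r<s+m$ be the rank of the system. By Cramer's rule its solution space is spanned by vectors whose non-zero entries are, up to sign, minors of order $r$. One of these vectors has $\sigma\ne0$, and this $\sigma$ is an integer multiple of $k$ because the $k_i$ have no common factor. Hadamard's bound for a binary determinant now gives
\[
n/m\le\max_ik_i\le2^{-r}(r+1)^{(r+1)/2}=2e^{\Phi(r+1)}\le2e^{\Phi(s+m)},
\]
where we used $s+m\ge4$. Hence $s+m\ge\rho-2\ln(2m)$.
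\end{proof}

\subsection{Schemes adapted to the speeds}

\textbf{Definition 4.2.1 } (a) The \emph{period} is the least positive integer $c$ for which some $\kappa\in\mathbb Z^m$ satisfies $\sum_i\kappa_i=c$ and $\kappa\cdot v=c\bar v$.

(b) The \emph{degree} $D$ of the speeds is the least degree of $\mathbb Q(v_1,\dots,v_m)$ over a subfield $\mathbb Q(\theta_1,\dots,\theta_r)$, where $r\ge0$ and the $\theta_j$ are algebraically independent.

\medskip

The integers $c$ for which such a $\kappa$ exists form a group containing $n$, so the period divides $n$. If the speeds are linearly independent over $\mathbb Q$, then $c=n/\gcd(k_1,\dots,k_m)$. If they are rational and their differences generate the group $\gamma\mathbb Z$, then $c$ is the denominator of $(\bar v-v_1)/\gamma$. The degree is always finite, and it is $1$ both for rational and for algebraically independent speeds.

\medskip

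\textbf{Theorem 4.2.2 } Fix speeds $v_1,\dots,v_m$ of degree $D$, and let $k$ vary so that the period $c$ tends to infinity. Then:

(a) $h_{\min}\le\rho(c)+O(\rho(c)^{0.525})$, provided that $q\le\sqrt{\ln c}$;

(b) $h_{\min}\ge(1/D-o(1))\rho(c)$.

The error terms may depend on the speeds. In particular, if $D=1$ and $q\le\sqrt{\ln c}$, then $h_{\min}\sim2\ln c/\ln\ln c$.

\begin{proof}
(a) Fix a basis $(\delta_b)$ of the lattice $\{\delta\in\mathbb Z^m:\delta\cdot\mathbf 1=\delta\cdot v=0\}$, which depends only on $v$. Take $\kappa$ as in Definition 4.2.1. The vector $ck-n\kappa$ lies in this lattice, say $ck-n\kappa=\sum_bN_b\delta_b$. Write each $N_b$ as a sum of $n$ integers $N_{b,o}$, each within $1$ of $N_b/n$. The vectors
\[
\kappa_o=\kappa+\sum_bN_{b,o}\delta_b\qquad(1\le o\le n)
\]
are the rows of a $c$-table, and $|\kappa_{o,i}-ck_i/n|\le\sum_b\|\delta_b\|$. For large $c$, Theorem 3.3.1 realises this table with the stated number of halts. The timetable is optimal because $\kappa_o\cdot v=c\bar v$ for every $o$.

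(b) Put $\mathbb F=\mathbb Q(v_1,\dots,v_m)$, and choose a basis of $\mathbb F$ over a subfield $\mathbb Q(\theta)$ as in Definition 4.2.1(b). Multiplication by $v_i$ is represented by a $D\times D$ matrix $V_i$ over $\mathbb Q(\theta)$, and these matrices commute. Multiplying all speeds by a positive constant affects neither $c$ nor $h_{\min}$. So we may clear denominators and assume that the $V_i$ have entries in the polynomial ring $\mathbb Z[\theta]$. Call a matrix over this ring \emph{integral}. The integral matrices in the $\mathbb Q$-span of the $V_i-V_1$ form a lattice, in which the $\mathbb Z$-span of the $V_i-V_1$ has some finite index $I$.

Take an optimal timetable of length $1$ with the least number $s$ of intervals. By Remark 2.1.3 its matrix of speeds has a nonsingular $s\times s$ submatrix $A$. From $Ax=\bar v\mathbf 1$ and $\sum x_j=1$ we obtain
\[
\det A=-\bar v\det\begin{pmatrix}A&\mathbf 1\\ \mathbf 1^{T}&0\end{pmatrix}.
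\]
Write this as $f(v)=\bar v\,g(v)$, where $f$ and $g$ are the integer polynomials obtained by treating the entries $v_i$ as indeterminates. Then $g(v)\ne0$, so $G=\det g(V_1,\dots,V_m)$ is a non-zero element of $\mathbb Z[\theta]$. Let $N$ be the greatest common divisor of its coefficients.

With $\bar V=\sum k_iV_i/n$ we have $f(V)=\bar Vg(V)$. Hence $G\bar V=f(V)\operatorname{adj}g(V)$ is integral, and by Gauss's lemma so is $N\bar V$. It follows that $IN(\bar v-v_1)$ is an integer combination of the $v_i-v_1$. Equivalently, $IN\bar v=\kappa\cdot v$ for some $\kappa\in\mathbb Z^m$ with sum $IN$. Therefore $c\le IN$.

It remains to bound $N$. Substitute complex numbers of modulus $1$ for the $\theta_j$. The matrices $V_i$ still commute, so they can be put in triangular form simultaneously, and their eigenvalues are bounded in modulus by a constant $B\ge1$ depending only on the speeds. Thus $G$ becomes a product of $D$ values of $g$, each of which is, up to sign, a determinant of order $s+1$ with entries of modulus at most $B$. No coefficient of $G$ exceeds the maximum of $|G|$ over these substitutions, so Hadamard's inequality gives
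\[
c\le IN\le I\big(B^2(s+1)\big)^{D(s+1)/2}.
\]
Taking logarithms, $s\ge(2/D-o(1))\ln c/\ln\ln c$.
\end{proof}

\textbf{Example 4.2.3 } Take $v=(\frac16,\frac14,\frac13)$, the speeds that occur in [1, Example 2.1.6]. They are in arithmetic progression, and $c=n/\gcd(n,k_3-k_1)$. For odd $N\ge3$ let
\[
k=(N^2-N+1,\ N^2-2,\ N^2+N+1).
\]
These numbers have no common factor, $n=3N^2$, and $c=3N$. As $N\to\infty$, Theorems 4.1.1 and 4.2.2 give
\[
h_u\sim\frac{2\ln n}{\ln\ln n},\qquad h_{\min}\sim\frac{\ln n}{\ln\ln n}.
\]
Here giving up uniformity saves about half of the halts.

\subsection{The $m=2$ case}

Following [1], we now denote the numbers of agents by $r_1>r_2$, so that $q=1+r_1/r_2$. The lower bound requires a new argument, since we must show that the costs $q$ and $\rho$ add.

\medskip

\textbf{Theorem 4.3.1 } Let $m=2$ and write $\rho=\rho(r_2)$.

(a) $h_{\min}\le r_1/r_2+\rho+O(\rho^{0.525})$.

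(b) If $r_1$ and $r_2$ are coprime, then $h_{\min}\ge r_1/r_2+\rho-O(\sqrt\rho)$.

\begin{proof}
(a) If $r_1>2r_2$, begin as the Euclidean scheme does. In a timetable of length $n$, let $r_2$ objects spend the first $r_2$ units of time with type 2 and all the remaining time with type 1. At the cost of one halt, this leaves the problem $(r_1-r_2,r_2)$ for the other objects. After at most $r_1/r_2$ such steps we reach a problem with $q\le3$ and at most $3r_2$ agents. Apply Theorem 4.1.1(a), noting that $\rho(3r_2)\le\rho+2\ln3$. If $r_2$ is bounded, finish with the cyclic scheme instead.

(b) By (\ref{q}) we may suppose that $r_2$ is large. Take an optimal timetable with the least number $s$ of intervals, scaled to have length $q$, and let $A$ be the $n\times s$ binary matrix marking work by type 2. Then $Ax=\mathbf 1$, all columns of $A$ sum to $r_2$, and $0<x_j\le1$. By Remark 2.1.3, $A$ has rank $s$. If $A'$ is any nonsingular $s\times s$ submatrix, then $(\det A')x$ is an integer vector. So $(\det A')n/r_2$ is an integer, and $|\det A'|\ge r_2$.

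Call interval $j$ \emph{long} if $x_j>\frac12$, and \emph{short} otherwise. Suppose there are $t$ short intervals, of total length $\omega$, and put $\sigma=t-\omega\ge t/2$. Since $s-q=\sum_j(1-x_j)\ge\sigma$, it suffices to prove that $\sigma\ge\rho-O(\sqrt\rho)$.

\medskip

\emph{Removing the long intervals.} No row of $A$ contains two long intervals. For each long $j$, choose among the $r_2$ rows containing $j$ one with the fewest short intervals, and let $C_j$ be its set of short intervals. The short columns contain $r_2t$ ones altogether, so
\begin{equation}\label{sparse}
\sum_j|C_j|\le t.
\end{equation}
The chosen rows are independent; extend them to a nonsingular $A'$. From each added row containing a long interval $j$, subtract the row chosen for $j$. The added rows, restricted to the short columns, then form a $t\times t$ matrix $B$ with $|\det B|\ge r_2$. Each row of $B$ is a difference of indicator vectors $1_F-1_C$, where $C$ is empty or one of the $C_j$, and both $F$ and $C$ have total length at most $1$. In particular $r_2\le t^{t/2}$, so $t$ is large.

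\medskip

\emph{Estimating the determinant.} Put $\lambda=8\sqrt t$, and multiply column $j$ of $B$ by $\gamma_j=1+\sqrt{1+\lambda x_j}$ to obtain $\tilde B$. The function $\ln(1+\sqrt{1+\lambda x})$ is concave, equals $\ln2$ at $x=0$, and exceeds $\ln(2t^{1/4})$ at $x=\frac12$. Hence $\gamma_j\ge2t^{x_j/2}$, and
\begin{equation}\label{below}
|\det\tilde B|\ge2^tt^{\omega/2}r_2.
\end{equation}

Call $C_j$ \emph{large} if $|C_j|>\sqrt t$. By (\ref{sparse}) there are at most $\sqrt t$ large sets. Form $B'$ from $B$ by deleting every term $1_C$ with $C$ large, scaling the columns by the $\gamma_j$, and subtracting $\mathbf 1$ from each row. The last two operations turn entries $0,1,-1$ into
\[
-1,\qquad\sqrt{1+\lambda x_j},\qquad-2-\sqrt{1+\lambda x_j}
\]
respectively, and the last of these has square at most $9(1+\lambda x_j)$. So each row of $B'$ has squared Euclidean length at most $t+10\lambda+8\sqrt t=t+88\sqrt t$.

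Let $Z$ be the matrix whose rows are $\mathbf 1$ and the scaled indicators of the large sets. It has at most $\sqrt t+1$ rows, each of squared length $O(t^{3/2})$. We have $\tilde B=B'+WZ$, where each row of $W$ has at most two non-zero entries, each $\pm1$. By Hadamard's inequality,
\[
|\det\tilde B|=\left|\det\begin{pmatrix}B'&W\\-Z&I\end{pmatrix}\right|\le t^{t/2}e^{O(\sqrt t\ln t)}.
\]
With (\ref{below}) this gives $\ln r_2\le\frac\sigma2\ln t-t\ln2+O(\sqrt t\ln t)$. Moreover
\[
\frac\sigma2\ln t-t\ln2=\Phi(\sigma)+\frac\sigma2\ln\Big(1+\frac\omega\sigma\Big)-\omega\ln2\le\Phi(\sigma).
\]
Therefore $\Phi(\rho)\le\Phi(\sigma)+O(\sqrt\sigma\ln\sigma)$. If $\sigma<\rho$, then (\ref{phi}) yields $\rho-\sigma=O(\sqrt\rho)$, as required.
\end{proof}

\subsection{Uniform schemes with rare types}

We can now find the order of $h_u$ with no restriction on $q$. The idea is to average a version of the cyclic scheme over a bounded number of groups of objects.

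\medskip

\textbf{Theorem 4.4.1 } If $\gcd(k_1,\dots,k_m)=1$, then $h_u/(q+\rho(n))$ lies between two positive constants depending only on $m$.

\begin{proof}
The lower bound follows from (\ref{q}) and Theorem 4.1.1(b), since $2\le m\le q$. For the upper bound we may take $n$ large in terms of $m$, and constants may depend on $m$.

Let $k_m$ be the largest of the $k_i$, put $\lambda=n/(20m^2)$, and call type $i$ \emph{rare} if $k_i\le\lambda$. Divide the circle $\mathbb R/n\mathbb Z$, at integer points, into an arc of length $k_i$ for each non-rare $i<m$ and one last arc, whose length is at least $k_m\ge n/m$. For each rare $i$ place a marker in the last arc at distance $i\lfloor20\lambda\rfloor$ from its start. Call the markers and the ends of the arcs \emph{special points}. There are $m$ of them, at mutual distances at least $\lambda$.

Put $\epsilon=1/(100m^6)$. Choose integers $b_j$ $(1\le j\le4m^2)$ in turn, with $|b_j-5\lambda j|\le\lambda$, so that the points $b_j-\mu$, for $\mu$ special, are at mutual distances at least $\epsilon n$ on the circle. This is possible because at each choice at most $4m^4(2\epsilon n+1)<2\lambda-1$ integers are excluded. The $b_j$ cut the circle into \emph{windows} of integer lengths $n_j\in[3\lambda,7\lambda]$. Divide the objects into corresponding groups of sizes $n_j$.

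Now rotate the arcs and markers through a distance $\theta$, keeping the windows fixed, and allocate agents to group $j$ as follows. For a non-rare $i<m$, the number of type $i$ agents is the length of the overlap of window $j$ with arc $i$. For a rare $i$, the group has all $k_i$ agents if its window contains marker $i$, and none otherwise. The rest of its $n_j$ agents are of type $m$. A window containing a marker lies within the last arc and contains no other marker, so all these numbers are non-negative. They total $k_i$ for type $i$, and they are integers when $\theta$ is. Averaged over $\theta$, group $j$ has $n_jk_i/n$ agents of type $i$.

The $4m^3$ integers $b_j-\mu$ cut the range of $\theta$ into gaps, inside each of which the allocation is an affine function of $\theta$. Its average over a gap is therefore the mean of its values at the floor and the ceiling of the midpoint. Use each of these two allocations for a phase lasting half the length of the gap. During each phase let every group follow its own uniform timetable, suitably rescaled, with the agents allocated to it. By the calculation of averages, the resulting timetable is uniform.

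In every phase all special points are at least $\epsilon n/3$ from the ends of the windows. So a group with no rare type has at least $\epsilon n/3$ agents of each type present, and needs $O(\rho(n))$ halts by Theorem 4.1.1(a), or none if only one type is present. A group with a rare type has just two types, and needs $O(q+\rho(n))$ halts by Theorem 4.3.1(a). The numbers of groups and phases are bounded, so adding up all their halts completes the proof.
\end{proof}

\subsection{Comparison with the Euclidean scheme}

Let $r_i=a_ir_{i+1}+r_{i+2}$ be the lines of the Euclidean algorithm for a coprime pair $r_1>r_2$. The Euclidean scheme has $\sum_ia_i$ halts [1, Corollary 3.5]. Since $r_i\le(a_i+1)r_{i+1}\le2^{a_i}r_{i+1}$, we have
\[
\sum_ia_i\ge\lfloor r_1/r_2\rfloor+\log_2r_2.
\]
By Theorem 4.3.1 this exceeds the minimum by at least $(1-o(1))\log_2r_2$ as $r_2\to\infty$, uniformly in $r_1$. So once $r_2$ is larger than an absolute constant, the Euclidean scheme never has the fewest halts, even for successive Fibonacci numbers. For the pair $(r+1,r)$ it halts $r+1$ times, while the minimum is asymptotic to $2\ln r/\ln\ln r$.

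Our estimates are asymptotic, and we have made no attempt to keep their constants small. Two questions remain for $m\ge3$. We have not found the leading constant in Theorem 4.2.2 for speeds of degree greater than $1$. Nor have we found the order of $h_{\min}$, as distinct from $h_u$, when some types are very rare.

\end{document}
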